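# When Robustness to Multiple Perturbations Composes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task may admit one classifier that resists $\ell_\infty$-noise and another that resists $\ell_1$-noise, yet none that resists both. Tramèr and Boneh exhibited such a task, and a similar one for $\ell_\infty$-noise and spatial transformations. We ask which properties of the data are responsible.

We prove that this cannot happen when the input features are independent and log-concave (e.g., Gaussian or uniform), whatever the labels. The optimal error against a union of perturbation types is then at most six times the sum of the individual optimal errors. This holds in every dimension, with no loss in attack budget, for any number of $\ell_p$-balls ($0\le p\le\infty$) together with spatial permutations that preserve the input distribution. A similar bound holds against affine attacks. For norm-bounded noise, we extend the result to dependent log-concave features, at a cost linear in a measure $\kappa$ of their redundancy. Conversely, every Gaussian distribution carries a task with a trade-off of order $\sqrt\kappa$. For Gaussian inputs, large trade-offs thus exist exactly when features are redundant.

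## 1 Introduction

A defense against adversarial examples is usually built for one type of perturbation. Tramèr and Boneh [1] asked whether a model can resist several types at once, and showed that the answer can be no. On a simple binary task, $\ell_\infty$ and $\ell_1$-perturbations are each easy to defend against, but no classifier does better than chance against their union. They called such perturbations *mutually exclusive*. They also introduced *affine adversaries*, which divide one budget among several types.

Such examples do not tell us how widespread the obstruction is. It could be built into the geometry of high-dimensional $\ell_p$-balls, or it could depend on special properties of the data. We therefore study the following problem:

> *If every perturbation type can be defended against separately, when can they all be defended against together?*

We give a positive answer under a condition on the *unlabeled* inputs. Let $\mathrm{OPT}(S)$ be the smallest error of any classifier against perturbations of type $S$. If the features are independent and log-concave, then for every labeling,
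$$\max_i \mathrm{OPT}(S_i)\;\le\;\mathrm{OPT}\Big(\bigcup_i S_i\Big)\;\le\;6\sum_i \mathrm{OPT}(S_i).$$
The types may include $\ell_p$-noise, sparse attacks and patches. A spatial adversary is also allowed if it preserves the input distribution and the other types. The upper bound is tight up to a constant factor for any number of types.

This inequality is not a union bound. Each term on the right is attained by a different classifier, and when these classifiers disagree on a perturbed input, nothing indicates which one was fooled. Instead of combining their predictions, we start from one robust model and project it, in least squares, onto the models that are robust to the next type. Our main technical result is that *this projection preserves the robustness the model already had to every other type*.

We then allow dependent features. The loss is controlled by a parameter $\kappa$ which, for Gaussian inputs, measures how well one group of features predicts a linear function of the others. For every Gaussian distribution, the worst-case trade-off lies between $\Omega(\sqrt\kappa)$ and $O(\kappa)$. Tramèr and Boneh explained their example by the presence of two disjoint sets of predictive features. For Gaussian inputs, our results show that redundancy of this kind is necessary for any large trade-off.

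All proofs are in the appendices.

## 2 Composing Robustness Across Perturbation Types

Earlier work proves trade-offs for particular distributions or model classes [1, 2, 3, 4]. On the positive side, a locally linear model that resists several $\ell_p$-balls also resists their convex hull [1, 5], and there are several training methods for unions of attacks [1, 6, 7]. These results do not show that a jointly robust classifier exists. We know of no earlier bound on the optimal risk for a union of $\ell_p$-balls in terms of the optimal risks for its parts.

The closest mathematical results come from property testing. Jha and Raskhodnikova [8] repair a function on the hypercube one coordinate at a time, using an averaging operator that does not harm the Lipschitz property in the other coordinates. Chakrabarty et al. [9] prove a dimension reduction of this kind for product distributions, and Ferreira Pinto [10] gives a continuous version for monotonicity. In our language, each type in those works moves a single coordinate. We borrow the idea of repair by averaging, but must handle types that all move the same coordinates, many at a time.

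### 2.1 Optimal Risk for Multiple Perturbation Types

The input $X\in\mathbb R^d$ has law $\mu$. The label $Y\in\{0,1\}$ may depend on $X$ in an arbitrary, possibly random, way. A perturbation type assigns to each input $x$ a set $S(x)\ni x$. We write
$$\mathcal R_{\rm adv}(f;S)=\Pr[\exists x'\in S(X):f(x')\ne Y],\qquad \mathrm{OPT}(S)=\inf_f\mathcal R_{\rm adv}(f;S),$$
where $f$ ranges over all Borel classifiers. The events involved are analytic sets, so they are measurable once the probability space is completed. The risk against a union of types is the quantity $\mathcal R^{\max}_{\rm adv}$ of [1].

A nonempty Borel set $S\subseteq\mathbb R^d$ is *solid* if $v\in S$ and $|w_j|\le|v_j|$ for all $j$ imply $w\in S$. It defines the type $S(x)=x+S$. Examples are weighted $\ell_p$-balls for $0\le p\le\infty$, and the set of vectors supported on some small patch. Convexity is not required.

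As in [1], we model rotations and translations by permutations of the features. A *spatial* type is $S_0(x)=\{\pi x:\pi\in\Pi\}$, where $\Pi$ is a set of permutations that contains the identity and is closed under inverses. It need not be a group.

Throughout, $S_1,\dots,S_n$ are solid, and there may also be one spatial type $S_0$. If there is, we assume that every $\pi\in\Pi$ preserves $\mu$ and each of $S_1,\dots,S_n$. This is automatic for i.i.d. features and unweighted $\ell_p$-balls. Sums and unions run over all types that are present.

### 2.2 Independent Log-Concave Features Admit No Large Trade-off

**Theorem 1.** *Let $\mu$ be a product of log-concave densities on $\mathbb R$. For any labels, and any perturbation types as above,*
$$\mathrm{OPT}\Big(\bigcup_i S_i\Big)\le6\sum_i\mathrm{OPT}(S_i).$$

In particular, two types whose optimal risks sum to less than $1/12$ are never mutually exclusive. The proof is in Appendix A. Appendix A.1 shows that for every $n\ge2$, the constant cannot be reduced below $1/4$. Hence the sum cannot be replaced by a maximum.

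Two extensions apply to all upper bounds in this section. With any number of classes, they hold with an extra factor of $4$ (Appendix A.2). If $a\nu\le\mu\le b\nu$ for a distribution $\nu$ that satisfies the hypotheses, they hold with an extra factor of $b/a$, as one sees by comparing risks under $\mu$ and $\nu$.

### 2.3 Robustness Extends to Affine Adversaries

To divide a budget, each perturbation needs a cost. Let $S_i=\{v:c_i(v)\le1\}$, where $c_i$ is either a norm with a solid unit ball, or $\|v\|_0/k$ for a positive integer $k$. For the spatial type, fix a set of elementary permutations that is closed under inverses (e.g., shifts by one pixel), and an integer $r\ge1$. Let $\ell(\pi)$ be the least number of elementary steps whose product is $\pi$, divided by $r$, and let $\Pi=\{\pi:\ell(\pi)\le1\}$. The affine adversary with budget $\beta$ is
$$S^\beta_{\rm affine}(x)=\Big\{\pi x+v_1+\dots+v_n:\ \ell(\pi)+\sum_{i=1}^nc_i(v_i)\le\beta\Big\}.$$
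For two norms and $\beta=1$, this is the adversary of [1].

**Theorem 2.** *Let $\mu$ be a product of log-concave densities. For any labels and any $\gamma\in(0,1)$,*
$$\mathrm{OPT}(S^{1-\gamma}_{\rm affine})\le\frac2\gamma\sum_i\mathrm{OPT}(S_i).$$

The proof is in Appendix B. Affine attacks can be much stronger than the union against a *given* model. Theorem 2 shows that a suitable model resists them, even when the labeling is far from linear.

### 2.4 For Gaussian Inputs, Trade-offs Come from Redundant Features

Now let $\mu$ have density $e^{-V}$, with $V\in C^2(\mathbb R^d)$ convex. Define its *redundancy* $\kappa\in[1,\infty]$ as the least number such that
$$\Theta\,\nabla^2V(x)\,\Theta\preceq\kappa\,\nabla^2V(x)\quad\text{for all $x$ and all diagonal matrices $\Theta$ with entries }\pm1.\tag{1}$$
Independent features have $\kappa=1$. If $aI\preceq\nabla^2V\preceq bI$, then $\kappa\le b/a$. For a nondegenerate Gaussian with $d\ge2$,
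$$\kappa=\frac{1+\rho}{1-\rho},\tag{2}$$
where $\rho$ is the largest correlation between two linear functions of disjoint sets of features (see Appendix D).

**Theorem 3.** *Let $\mu$ have redundancy $\kappa<\infty$, and let $c_1,\dots,c_n$ be norms with solid unit balls. For any labels and any $\gamma\in(0,1)$,*
$$\mathrm{OPT}(S^{1-\gamma}_{\rm affine})\le\frac{4(1+\kappa)}{\gamma^2}\sum_i\mathrm{OPT}(S_i).$$

A spatial type is again allowed. The proof is in Appendix C. By adapting the construction of [1], we obtain a converse for every Gaussian distribution.

**Theorem 4.** *Let $\mu$ be a nondegenerate Gaussian with $d\ge2$, and let $\eta\in(0,1)$. There are labels given by a halfspace, and two weighted $\ell_\infty$-balls $S_1,S_2$, such that*
$$\mathrm{OPT}(S_1)+\mathrm{OPT}(S_2)\le\frac2{\pi\sqrt\kappa}+\eta,$$
*while $\mathcal R_{\rm adv}(f;\eta S_1)+\mathcal R_{\rm adv}(f;\eta S_2)\ge1-\eta$ for every classifier $f$.*

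Let $\tau(\mu)$ be the least constant such that $\mathrm{OPT}(S^{1/2}_{\rm affine})\le\tau(\mu)\sum_i\mathrm{OPT}(S_i)$ for all labels and all finite families of solid norm balls. For every Gaussian as above, Theorems 3 and 4 give
$$\frac\pi4\sqrt\kappa\;\le\;\tau(\mu)\;\le\;16(1+\kappa).$$
A family of Gaussian distributions thus has bounded trade-offs if and only if $\rho$ stays bounded away from $1$.

### 2.5 Independence Alone is Not Enough

Log-concavity cannot be dropped from Theorem 1. If there is a gap in the values of each feature, thresholding in that gap removes $\ell_\infty$-noise, but an $\ell_1$-adversary may cross the gap cheaply.

**Claim 5.** *For every $\eta>0$, there is a task with i.i.d. features, an $\ell_\infty$-ball $S_\infty$ and an $\ell_1$-ball $S_1$, such that $\mathrm{OPT}(S_\infty)=0$ and $\mathrm{OPT}(S_1)\le\eta$, while $\mathcal R_{\rm adv}(f;S_\infty)+\mathcal R_{\rm adv}(f;S_1)\ge1-\eta$ for every $f$.*

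The proof is in Appendix E.

## 3 A Training Scheme That Does Not Forget

Our upper bounds work with real-valued scores. A *cost* is a function $c:\mathbb R^d\to[0,\infty]$ with $c(0)=0$, such that $c(w)\le c(v)$ whenever $|w_j|\le|v_j|$ for all $j$. A measurable score $g$ is *$c$-Lipschitz* if $|g(x)-g(y)|\le c(x-y)$ for all $x,y$. A robust classifier yields an accurate Lipschitz score, and thresholding such a score yields a robust classifier. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$.

**Training on one type at a time.** Given a score $h$ and a new cost $c$, we replace $h$ by the $c$-Lipschitz score $P_ch$ that minimizes $\|g-h\|$ over all $c$-Lipschitz $g$. This step uses no labels and no knowledge of the earlier types.

**Theorem 6.** *Let $\mu$ be a product of log-concave densities, $c$ a cost, and $h$ a bounded measurable score. The minimizer $g=P_ch$ exists, and it can be chosen Borel, with $\inf h\le g\le\sup h$, so that:*

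1. *For every cost $c'$, if $h$ is $c'$-Lipschitz, then so is $g$.*
2. *If a permutation $\pi$ preserves $\mu$ and $c$, and $|h\circ\pi-h|\le a$, then $|g\circ\pi-g|\le a$.*
3. *$\mathbb E|g-F|\le\mathbb E|h-F|$ for every bounded $c$-Lipschitz $F$.*

For Lebesgue measure, results like the first item follow from translation invariance. A related result holds for total variation denoising on convex domains [11]. Translations do not preserve our measure $\mu$. In Appendix F, we replace them by random maps that preserve $\mu$ and never increase the distance between two inputs in any coordinate.

**Training on all types at once.** With dependent features, a projection can destroy earlier robustness. We then project onto all the constraints together, and use the following inequality.

**Theorem 7.** *Let $\mu$ have redundancy $\kappa<\infty$. Let $c_1,\dots,c_n$ be norms with solid unit balls, and let $L_i\subset L^2(\mu)$ be the set of $c_i$-Lipschitz functions. For every $h\in L^2(\mu)$,*
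$$\operatorname{dist}\Big(h,\bigcap_{i=1}^nL_i\Big)^2\le\kappa\sum_{i=1}^n\operatorname{dist}(h,L_i)^2.$$
*For $n=2$, the constant improves to $(1+\kappa)/2$. This is optimal for every nondegenerate Gaussian with $d\ge2$.*

Consider the limiting case where $L_i$ consists of the functions that ignore feature $i$. For independent features, the inequality is then that of Efron and Stein [12]. For well-conditioned log-concave measures, it is a variance form of the approximate tensorization of Ascolani et al. [13]. Theorem 7 replaces these linear subspaces by nonlinear Lipschitz constraints. Its proof, in Appendix G, uses the classical Bochner method (see [14]).

We also need a standard fact about projections, whose last part is due to Crandall and Tartar [15]. Appendix F includes a proof.

**Lemma 8.** *Let $\mu$ be any probability measure. Let $L\subseteq L^2(\mu)$ be closed and convex, contain $0$, and be closed under maxima, minima and adding constants. Let $P$ be the projection onto $L$. Then, with pointwise inequalities holding almost everywhere:*

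1. *If $h\le h'+a$ for a constant $a$, then $Ph\le Ph'+a$.*
2. *If a permutation $\pi$ preserves $\mu$ and $L$, and $|h\circ\pi-h|\le a$, then $|(Ph)\circ\pi-Ph|\le a$.*
3. *$\mathbb E|Ph-Ph'|\le\mathbb E|h-h'|$.*

## 4 Discussion and Open Problems

The geometry of $\ell_p$-balls and spatial permutations does not by itself force a large robustness trade-off. On standard Gaussian inputs, no labeling produces one. Redundant features can, and so can gaps in the values of a feature. Natural images are highly redundant, so our results are consistent with the trade-offs measured in [1]. Our bounds are also multiplicative, and say little when the individual risks are large.

The projections in Section 3 are taken over all functions and use the true input distribution. They show that a jointly robust model exists, but do not give an efficient algorithm. It is open when they can be approximated in polynomial time.

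For dependent features, we do not know whether $\tau(\mu)$ grows like $\sqrt\kappa$, like $\kappa$, or in between. We also do not know whether Theorem 3 extends to $\ell_0$-attacks.

## A Proof of Theorem 1 (Robustness to a union of perturbations)

We turn classifiers into scores, merge the scores using Theorem 6, and threshold the result.

**Scores.** Let $f_i$ be any classifiers, and set $R_i=\mathcal R_{\rm adv}(f_i;S_i)$. Define
$$F_i(x)=\min_{S_i(x)}f_i\;+\;f_i(x)\;+\;\max_{S_i(x)}f_i\;\in\{0,1,2,3\}.$$
We have $F_i(X)=3Y$ whenever $f_i$ is robustly correct, so $\mathbb E|F_i-3Y|\le3R_i$. If $y\in S_i(x)$, then also $x\in S_i(y)$, and so
$$F_i(x)\le f_i(y)+\max_{S_i(y)}f_i+1\le F_i(y)+1.$$
For $i\ge1$, let $c_i$ equal $0$ at the origin, $1$ on the rest of $S_i$, and $\infty$ elsewhere. This is a cost because $S_i$ is solid, and $F_i$ is $c_i$-Lipschitz. Likewise, $|F_0\circ\pi-F_0|\le1$ for all $\pi\in\Pi$.

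**Merging.** Let $g_0=F_0$ and $g_i=P_{c_i}g_{i-1}$. If there is no spatial type, start from $g_1=F_1$. By items 1 and 2 of Theorem 6, the score $g=g_n$ satisfies $|g(x)-g(x')|\le1$ for all $x'\in\bigcup_iS_i(x)$. It takes values in $[0,3]$. By item 3,
$$\mathbb E|g_i-3Y|\le\mathbb E|g_{i-1}-F_i|+\mathbb E|F_i-3Y|\le\mathbb E|g_{i-1}-3Y|+2\,\mathbb E|F_i-3Y|.$$
Summing over $i$ gives
$$\mathbb E|g-3Y|\le2\sum_i\mathbb E|F_i-3Y|\le6\sum_iR_i.\tag{3}$$

**Thresholding.** Let $f=\mathbf 1\{g>t\}$, with $t$ uniform in $[1,2]$. If $Y=0$, a successful attack requires $t<g(X)+1$, which has probability at most $g(X)$. If $Y=1$, it requires $t\ge g(X)-1$, which has probability at most $3-g(X)$. So some $t$ gives risk at most $\mathbb E|g-3Y|$. Taking the infimum over the $f_i$ in (3) completes the proof. ∎

### A.1 The Sum is Necessary

Let $X$ be uniform on $[0,1]^n$, with $n\ge2$, and let $Y=\mathbf 1\{\max_jX_j>1-1/n\}$. Let $S_i$ allow any change to feature $i$. Ignoring that feature gives $\mathrm{OPT}(S_i)\le1/n$.

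Draw $x$ from $\mu$ conditioned on $Y=0$. Obtain $x'$ by resampling a uniformly chosen feature uniformly in $(1-1/n,1]$. Every classifier fails against the union on $x$ or on $x'$. The laws of these two points are $\mu$ conditioned on having no large feature, and on having exactly one. These events are disjoint, and each has probability at least $(1-1/n)^n\ge1/4$. Hence $\mathrm{OPT}(\bigcup_iS_i)\ge\frac14\ge\frac14\sum_i\mathrm{OPT}(S_i)$.

### A.2 More Than Two Classes

We use output codes [16]. Let $Y\in[C]$. For each $\sigma:[C]\to\{0,1\}$, the binary task with label $\sigma(Y)$ has individual optimal risks no larger than those of the original task. Let $f_\sigma$ be a jointly robust classifier for this task, with risk at most $B$. On input $z$, predict the class $y$ that maximizes $\Pr_\sigma[f_\sigma(z)=\sigma(y)]$, where $\sigma$ is uniform.

Suppose that fewer than a quarter of the $f_\sigma$ can be attacked at $(X,Y)$. On every perturbed input, the true class then has agreement above $3/4$, and every other class has agreement below $1/2+1/4$. By Markov's inequality, the risk is at most $4B$.

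## B Proof of Theorem 2 (Robustness to affine adversaries)

Let $d_i(x,y)=c_i(x-y)$ for $i\ge1$, and let $d_0(x,y)=\min\{\ell(\pi):y=\pi x\}$, with $\min\emptyset=\infty$. Each $d_i$ is symmetric, obeys the triangle inequality, and has closed unit balls $S_i(x)$. Moreover, $d_i(x,y)\le2$ implies that $S_i(x)$ and $S_i(y)$ intersect. To see this, take the midpoint for a norm, split the support for $\ell_0$, and split the sequence of elementary steps for a permutation.

Given $f_i$ with risk $R_i$, let $B_i$ be a Borel subset of $\{x:f_i\equiv0\text{ on }S_i(x)\}$ with the same measure as that set. Define
$$F_i(x)=\min\{2,\ d_i(x,B_i)\}.\tag{4}$$
This score is $1$-Lipschitz for $d_i$ and vanishes on $B_i$. By the intersection property, it equals $2$ at every $x$ such that $f_i\equiv1$ on $S_i(x)$. Thus $\Pr[F_i(X)\ne2Y]\le R_i$.

Merging as in Appendix A gives a score $g$ with values in $[0,2]$ that is $1$-Lipschitz for every $d_i$, with $\mathbb E|g-2Y|\le4\sum_iR_i$. An affine attack with budget $1-\gamma$ changes $g$ by at most $1-\gamma$.

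Threshold $g$ at $t$ uniform in $[1-\gamma,1+\gamma]$. A successful attack requires $t<g(X)+1-\gamma$ if $Y=0$, and $t\ge g(X)-1+\gamma$ if $Y=1$. In both cases, this has probability at most $|g(X)-2Y|/(2\gamma)$. So some $t$ gives risk at most $\frac2\gamma\sum_iR_i$. ∎

## C Proof of Theorem 3 (Dependent features)

Take the scores (4), which satisfy $\mathbb E(F_i-2Y)^2\le4R_i$. Let $h=\mathbb E[2Y\mid X]$. Let $P$ be the projection onto $L=\bigcap_{i\ge1}L_i$, which satisfies the hypotheses of Lemma 8. Set $g=PF_0$, or $g=Ph$ if there is no spatial type.

By Lemma 8, $|g\circ\pi-g|\le\ell(\pi)$ almost everywhere. This holds everywhere, since $g$ is continuous and $\mu$ has full support. So an affine attack with budget $1-\gamma$ changes $g$ by at most $1-\gamma$.

Projections are nonexpansive in $L^2$. Theorem 7 and Cauchy–Schwarz therefore give
$$\|g-h\|\le\|F_0-h\|+\|Ph-h\|\le\Big((1+\kappa)\sum_i\|F_i-h\|^2\Big)^{1/2},$$
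where the term with $F_0$ is omitted if there is no spatial type. Every score $F$ satisfies $\mathbb E(F-2Y)^2=\|F-h\|^2+\mathbb E(h-2Y)^2$. It follows that
$$\mathbb E(g-2Y)^2\le(1+\kappa)\sum_i\mathbb E(F_i-2Y)^2\le4(1+\kappa)\sum_iR_i.$$
The classifier $\mathbf 1\{g>1\}$ can be attacked only if $|g(X)-2Y|\ge\gamma$. Markov's inequality completes the proof. ∎

## D Proof of Theorem 4 (Redundancy forces a trade-off)

Assume without loss of generality that $\mu$ is centered, with covariance $\Sigma$. Taking inverses in (1) shows that (1) is equivalent to $\Sigma\preceq\kappa\,\Theta\Sigma\Theta$ for all $\Theta$. This says that $\operatorname{Var}(a+b)\le\kappa\operatorname{Var}(a-b)$ for all linear functions $a,b$ of disjoint sets of features. The ratio of these variances is largest when $a$ and $b$ have equal variance and correlation $\rho$. This proves (2).

Fix such $a$ and $b$ with unit variance, depending on the features in $A$ and $A^c$ respectively. Let $Y=\mathbf 1\{a+b>0\}$. Let $S_1=[-M,M]^A\times[-1/M,1/M]^{A^c}$, and define $S_2$ by exchanging $A$ and $A^c$.

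Put $\theta=\arccos\rho$. In $L^2(\mu)$, the angle between $b$ and $a+b$ is $\theta/2$. Hence the risk of $\mathbf 1\{b>0\}$ against $S_1$ tends to $\theta/(2\pi)$ as $M\to\infty$. The same holds for $\mathbf 1\{a>0\}$ against $S_2$. Since $\theta/2\le\tan(\theta/2)=\kappa^{-1/2}$, the first bound follows for large $M$.

The points $x$ and $-x$ almost surely have opposite labels. If $\|x\|_\infty\le\eta M/2$, then $(-x_A,x_{A^c})$ lies in both $x+\eta S_1$ and $-x+\eta S_2$. Every classifier thus fails against $\eta S_1$ at $x$, or against $\eta S_2$ at $-x$. By symmetry of $\mu$, the two risks sum to at least $\Pr[\|X\|_\infty\le\eta M/2]$, which tends to $1$. ∎

## E Proof of Claim 5 (A trade-off with independent features)

We choose a large $K$, an integer $m\gg K$ and a small $q>0$, and then let $d\to\infty$ through odd values. Each feature takes values in the *levels* $\pm\frac32,\pm\frac52,\dots,\pm M$, where $M=m+\frac12$. The two outer levels have probability $(1-q)/2$ each, and the inner levels share probability $q$ equally. Let
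$$Y=\mathbf 1\Big\{\sum_j\operatorname{sign}X_j>0\Big\}.$$
The $\ell_\infty$-budget is $1$ and the $\ell_1$-budget is $2K\sqrt d$.

The $\ell_\infty$-adversary cannot change any sign, so $\mathrm{OPT}(S_\infty)=0$. Next, let $A=\sum_jX_j/(M\sqrt d)$ and $B=\sum_j\operatorname{sign}(X_j)/\sqrt d$. Then $\mathbb E(A-B)^2\le q$, and $B$ is asymptotically standard normal. The classifier $\mathbf 1\{A>0\}$ fails against $S_1$ only if $|B|\le|A-B|+2K/M$. For our choice of parameters, this has probability at most $\eta$.

For the lower bound, let $k$ be the number of features at the top level minus the number at the bottom level. We define a point $X'$ as follows. If $k=0$, or if some inner level has fewer than $|k|$ features, set $X'=X$. Otherwise, if $k>0$, choose $k$ features uniformly from each level except the bottom one, and move them one level down. If $k<0$, move $|k|$ features up in the same way.

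When features move, the two outer counts are exchanged and the inner counts are unchanged. The condition for moving is invariant under this exchange, so the law of the counts is preserved. As $X'$ is exchangeable, it has law $\mu$.

Let $Z$ be the sum of the signs of the features at inner levels, so that $\mathbb EZ^2=qd$. The variable $k/\sqrt d$ is asymptotically $\mathcal N(0,1-q)$, and each inner count grows linearly in $d$. So with probability at least $1-\eta$, the move takes place and $|Z|<|k|\le K\sqrt d$.

On this event, $X$ and $X'$ have sign sums $k+Z$ and $-k+Z$, and hence opposite labels. Every move has length $1$, except for $|k|$ moves of length $3$ across the origin. Thus $X+S_\infty$ intersects $X'+S_1$. Every classifier fails against $S_\infty$ at $X$, or against $S_1$ at $X'$. ∎

## F Proof of Theorem 6 (Projections preserve robustness)

**Proof of Lemma 8.** Recall that $g=Ph$ is characterized by
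$$\langle h-g,\tilde g-g\rangle\le0\quad\text{for all }\tilde g\in L.\tag{5}$$
Since $L$ is closed under adding constants, $P(h+a)=Ph+a$ and $\mathbb EPh=\mathbb Eh$.

Let $h\le h'$, and put $g=Ph$, $g'=Ph'$ and $e=(g-g')_+$. Both $g-e=\min(g,g')$ and $g'+e=\max(g,g')$ lie in $L$. Adding the two corresponding instances of (5) gives $\langle h'-h,e\rangle+\|e\|^2\le0$. So $e=0$, which proves item 1. Item 2 follows because $P(h\circ\pi)=(Ph)\circ\pi$. For item 3, take expectations in $|Ph-Ph'|\le P\max(h,h')-P\min(h,h')$. ∎

The next lemma constructs the random maps that replace translations. This is where log-concavity is essential.

**Lemma 9.** *Let $\nu$ have a log-concave density $w$ that is positive exactly on an open interval $I$, and let $b>0$. There is a random map $T:I\to I$ such that:*

1. *$|Ts-s|\le b$ and $|Ts-Tt|\le|s-t|$ for all $s,t\in I$.*
2. *If $Z\sim\nu$ is independent of $T$, then $(Z,TZ)$ has a symmetric density, which is positive on $\{(s,t)\in I^2:|s-t|<b\}$.*

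*Proof.* Whenever $(u,u+b)$ meets $I$, let $q_u$ be the quantile function of $\nu$ conditioned on this window. Let $U,U'$ be independent and uniform on $(0,1)$, and define
$$Ts=q_{s-Ub}(U').$$
In words, we place a random window around $s$ and resample inside it. Clearly $|Ts-s|\le b$. For $|s-t|<b$, the joint density of $(Z,TZ)$ is
$$\frac{w(s)w(t)}b\int_{\max(s,t)-b}^{\min(s,t)}\frac{du}{\nu((u,u+b))},$$
and it vanishes elsewhere. This proves item 2. For item 1, it suffices to show that
$$q_u\le q_{u+a}\le q_u+a\qquad(a>0).\tag{6}$$

Suppose two densities satisfy $p_1(t)p_2(s)\le p_1(s)p_2(t)$ for all $s<t$. Integrating over $s\le z<t$ shows that the distribution function of $p_1$ is at least that of $p_2$ at every $z$. So the quantiles of $p_1$ are at most those of $p_2$.

This condition holds for the restrictions of $w$ to $(u,u+b)$ and to $(u+a,u+a+b)$, which gives the first inequality in (6). For the second, take $p_1\propto w(\cdot+a)$ and $p_2\propto w$, both restricted to $(u,u+b)$. The condition becomes
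$$w(t+a)\,w(s)\le w(s+a)\,w(t).$$
This follows from log-concavity, because $s+a$ and $t$ lie between $s$ and $t+a$ and have the same sum. ∎

Let $\mathcal X$ be the open box on which $\mu$ has positive density. For $b\in[0,\infty)^d$, let $T^b$ apply Lemma 9 independently to each feature, with width $b_j$. It leaves the features with $b_j=0$ fixed, and is independent of $X$. The pair $(X,T^bX)$ is exchangeable. Define
$$L_c=\big\{g\in L^2(\mu):\text{ for every }b,\ |g(T^bX)-g(X)|\le c(b)\text{ almost surely}\big\}.$$
This set satisfies the hypotheses of Lemma 8, and contains every bounded function that is $c$-Lipschitz on $\mathcal X$. It is preserved by any permutation $\pi$ that preserves $\mu$ and $c$, because $(\pi X,\pi T^bX)$ has the law of $(X,T^{\pi b}X)$.

An adversary can move an input into a null set. We therefore need to pass from almost sure constraints to constraints that hold everywhere.

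**Lemma 10.** *Every bounded measurable $g$ agrees $\mu$-almost everywhere with a Borel function $\hat g$ on $\mathbb R^d$ that has the same bounds and the following properties. For every cost $c$ with $g\in L_c$, the function $\hat g$ is $c$-Lipschitz. If $\pi$ preserves $\mu$ and $|g\circ\pi-g|\le a$ almost everywhere, then $|\hat g\circ\pi-\hat g|\le a$ everywhere.*

*Proof.* Let $m=\mathbb EX$. Let $W$ be uniform on a cube $[-r,r]^d$ with $m+[-r,r]^d\subset\mathcal X$. For $x$ in the closure $\overline{\mathcal X}$, set
$$x^{(k)}=\Big(1-\frac1k\Big)x+\frac mk+\frac W{k^2}\in\mathcal X,\qquad g_k(x)=\mathbb E\,g(x^{(k)}).$$
Translations and dilations act continuously on $L^1_{\rm loc}$, so $g_k\to g$ in $L^1_{\rm loc}(\mathcal X)$. Pass to a subsequence that converges almost everywhere, and let $\hat g=\limsup g_k$ along it.

Let $g\in L_c$. Fix $x,y\in\overline{\mathcal X}$, and put $b_j=|x_j-y_j|$ and $J=\{j:b_j>0\}$. Construct $y^{(k)}$ from a copy of $W$ that agrees with $W$ outside $J$ and is independent of it on $J$. Then $x^{(k)}$ and $y^{(k)}$ agree outside $J$. For $j\in J$ and large $k$, their $j$-th coordinates differ by at most $(1-1/k)b_j+2r/k^2<b_j$.

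By item 2 of Lemma 9, the law of $(x^{(k)},y^{(k)})$ is then absolutely continuous with respect to that of $(X,T^bX)$. Hence $|g_k(x)-g_k(y)|\le c(b)=c(x-y)$ for large $k$, and the same bound holds for $\hat g$.

If $\pi$ preserves $\mu$, it fixes $m$ and preserves the law of $W$. So $g_k(\pi x)=\mathbb E\,g(\pi x^{(k)})$. Since $x^{(k)}$ has a density, we get $|g_k(\pi x)-g_k(x)|\le a$ for every $x$.

Finally, extend $\hat g$ to $\mathbb R^d$ by clipping inputs to $\overline{\mathcal X}$. Clipping commutes with $\pi$ and does not increase any coordinate of a difference in absolute value. Both properties are therefore preserved. ∎

**Proof of Theorem 6.** Let $g$ be the projection of $h$ onto $L_c$. By Lemma 8, it lies between $\inf h$ and $\sup h$. Take the version given by Lemma 10. It is $c$-Lipschitz, so it is also the minimizer among $c$-Lipschitz functions. Items 2 and 3 follow from Lemmas 8 and 10.

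For item 1, let $h$ be $c'$-Lipschitz. By Lemma 10, it is enough to show that $g\in L_{c'}$. Fix $b$ with $a=c'(b)<\infty$, and write $T=T^b$. Let $\psi(t)=\operatorname{sign}(t)(|t|-a)_+$, and define on $\mathcal X$
$$\tilde g(x)=g(x)+\mathbb E_T\,\psi\big(g(Tx)-g(x)\big).$$

We claim that $\tilde g\in L_c$. The map $(s,t)\mapsto s+\psi(t-s)$ is nondecreasing in both arguments, and adding a constant to both arguments adds that constant to its value. For $x,y\in\mathcal X$, we have
$$g(x)\le g(y)+c(x-y),\qquad g(Tx)\le g(Ty)+c(Tx-Ty)\le g(Ty)+c(x-y),$$
where the last step uses item 1 of Lemma 9. Thus $\tilde g(x)\le\tilde g(y)+c(x-y)$, which proves the claim.

Write $\Delta g=g(TX)-g(X)$, and define $\Delta h$ similarly. Apply (5), and use that $(X,TX)$ is exchangeable and $\psi$ is odd:
$$0\ge\mathbb E\big[(h-g)(X)\,\psi(\Delta g)\big]=\tfrac12\,\mathbb E\big[(\Delta g-\Delta h)\,\psi(\Delta g)\big]\ge\tfrac12\,\mathbb E\big[\psi(\Delta g)^2\big].$$
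The last inequality holds because $|\Delta h|\le a$. Hence $|\Delta g|\le c'(b)$ almost surely. As $b$ was arbitrary, $g\in L_{c'}$. ∎

## G Proof of Theorem 7 (A nonlinear Efron–Stein inequality)

We replace the constraints by penalties. The residual of the penalized projection is a sum of one term per type, and we show that these terms cannot cancel much.

For a vector field $v$, let $\delta v=\nabla V\cdot v-\operatorname{div}v$. The operator $\delta$ is the adjoint of the gradient in $L^2(\mu)$. For smooth, compactly supported $v$, two integrations by parts give
$$\mathbb E(\delta v)^2=\mathbb E\operatorname{tr}\big((Dv)^2\big)+\mathbb E\,v^\top\nabla^2V\,v.\tag{7}$$
By density, (7) also holds for compactly supported fields in the Sobolev space $H^1$.

**The penalized problem.** Let $K_i$ be the unit ball of the norm dual to $c_i$. It is compact, convex and solid. A function in $H^1_{\rm loc}$ has a $c_i$-Lipschitz version exactly when its gradient lies in $K_i$ almost everywhere.

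Fix $\lambda\ge1$. Let $\xi$ have a smooth radial density supported in the Euclidean ball of radius $1/\lambda$, and set
$$\Psi_i(p)=\lambda\,\mathbb E_\xi\operatorname{dist}(p+\xi,K_i)^2+|p|^2/\lambda.$$
Each $\Psi_i$ is smooth and even in every coordinate, and $(2/\lambda)I\preceq\nabla^2\Psi_i\preceq4\lambda I$. Jensen's inequality gives $\Psi_i\ge\lambda\operatorname{dist}(\cdot,K_i)^2$. On $K_i$, we have $\Psi_i\le C/\lambda$, with $C$ independent of $\lambda$.

Let $g$ minimize the strongly convex functional
$$\tfrac12\|g-h\|^2+\sum_{i=1}^n\mathbb E\,\Psi_i(\nabla g)$$
over $H^1(\mu)$. Put $u=h-g$, $v_i=\nabla\Psi_i(\nabla g)\in L^2(\mu)$ and $v=\sum_iv_i$. The Euler–Lagrange equation is $\delta v=u$, that is,
$$-\operatorname{div}\sum_i\nabla\Psi_i(\nabla g)=u-\nabla V\cdot v\in L^2_{\rm loc}.$$
Weak solutions of such an equation lie in $H^2_{\rm loc}$ when the Lagrangian has a bounded, uniformly positive Hessian [17, §8.3.1]. Therefore $Dv_i=A_iH$, where $H=\nabla^2g$ is symmetric and $A_i=\nabla^2\Psi_i(\nabla g)$ is positive definite.

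**Changing signs.** For $s\in\{\pm1\}^n$, let $v_s=\sum_is_iv_i$. We compare the two terms of (7) for $v_s$ and for $v$, pointwise.

First, $\operatorname{tr}(A_iHA_jH)\ge0$, since $A_i$ and $HA_jH$ are positive semidefinite. Thus
$$\operatorname{tr}\big((Dv_s)^2\big)=\sum_{i,j}s_is_j\operatorname{tr}(A_iHA_jH)\le\operatorname{tr}\big((Dv)^2\big).\tag{8}$$
We also have $\operatorname{tr}((Dv)^2)\ge(2/\lambda)^2|H|^2$, where $|H|$ is the Frobenius norm.

Second, each $\Psi_i$ is convex and even in every coordinate. So the $j$-th coordinates of $v_1,\dots,v_n$ all have the sign of $\partial_jg$. It follows that each coordinate of $v_s$ is at most the corresponding coordinate of $v$ in absolute value. Hence $v_s$ is a convex combination of vectors $\Theta v$, with $\Theta$ a diagonal sign matrix. By (1) and convexity,
$$v_s^\top\nabla^2V\,v_s\le\kappa\,v^\top\nabla^2V\,v.\tag{9}$$

To integrate these bounds, take a smooth, compactly supported $\zeta$ with values in $[0,1]$, equal to $1$ on the ball of radius $R$, with $|\nabla\zeta|\le1/R$. Applying (7) to $\zeta v_s$ gives
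$$\|\zeta\,\delta v_s-\nabla\zeta\cdot v_s\|^2=\mathbb E\,\zeta^2\Big[\operatorname{tr}\big((Dv_s)^2\big)+v_s^\top\nabla^2V\,v_s\Big]+O\Big(\frac{\|\zeta H\|}R+\frac1{R^2}\Big),$$
where the implied constant does not depend on $R$.

For $s=(1,\dots,1)$, the left side tends to $\|u\|^2$ as $R\to\infty$, and the expectation on the right is at least $(2/\lambda)^2\|\zeta H\|^2$. So $\|\zeta H\|$ stays bounded, and the error term tends to zero for every $s$. By Fatou's lemma,
$$\mathbb E\Big[\operatorname{tr}\big((Dv)^2\big)+v^\top\nabla^2V\,v\Big]\le\|u\|^2.$$
For general $s$, inequalities (8) and (9) and Fatou's lemma now give $\|\delta v_s\|^2\le\kappa\|u\|^2$. Averaging over $s$ yields
$$\sum_{i=1}^n\|\delta v_i\|^2\le\kappa\|u\|^2.\tag{10}$$
For $n=2$, half of the sign choices give $v_s=\pm v$. In that case $\kappa$ can be replaced by $(1+\kappa)/2$ in (10) and in the next step.

**Removing the penalty.** Take any $f_i\in L_i$, and let $B^2=\sum_i\|h-f_i\|^2$. Since $v_i$ and $\delta v_i$ lie in $L^2(\mu)$, the same cutoffs justify integration by parts against $f_i-g\in H^1(\mu)$. Using (10) and the convexity of $\Psi_i$,
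$$\begin{aligned}\|u\|^2&=\sum_i\langle h-f_i,\delta v_i\rangle+\sum_i\mathbb E\,(\nabla f_i-\nabla g)\cdot\nabla\Psi_i(\nabla g)\\&\le\sqrt\kappa\,B\,\|u\|+\sum_i\mathbb E\big[\Psi_i(\nabla f_i)-\Psi_i(\nabla g)\big].\end{aligned}$$
Hence
$$\|h-g\|^2+\lambda\sum_i\mathbb E\operatorname{dist}(\nabla g,K_i)^2\le\sqrt\kappa\,B\,\|h-g\|+nC/\lambda.$$

Let $\lambda\to\infty$. Then $\limsup\|h-g\|\le\sqrt\kappa B$, and $\mathbb E\operatorname{dist}(\nabla g,K_i)^2\to0$ for each $i$. As $K_1$ is bounded, the minimizers are bounded in $H^1(\mu)$ and have a weak limit point $g_*$. By weak lower semicontinuity, $\|h-g_*\|\le\sqrt\kappa B$ and $\nabla g_*\in\bigcap_iK_i$ almost everywhere. So $g_*\in\bigcap_iL_i$. Taking the infimum over the $f_i$ proves the inequality.

**Optimality for two types.** Take $a$, $b$ and the boxes $S_1,S_2$ from Appendix D, and let $h=a+b$. For large $M$, we have $(1+\rho)b\in L_1$ and $(1+\rho)a\in L_2$. Each of these is at squared distance $1-\rho^2$ from $h$. Functions in $L_1\cap L_2$ have gradients of size $O(1/M)$, so $\operatorname{dist}(h,L_1\cap L_2)^2$ tends to $\operatorname{Var}h=2+2\rho$. The constant must therefore be at least $1/(1-\rho)$, which equals $(1+\kappa)/2$ by (2). ∎
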